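# List Update against Every Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In List Update with prediction, an algorithm is shown a predicted list at each step and aims to pay at most $1+\epsilon$ times the cost of following it. We ask how much of this guarantee depends on seeing the prediction.

We give a polynomial-time randomized algorithm that receives no prediction and pays at most $(1+\epsilon)A+O(1/\epsilon)M$, simultaneously for every sequence of lists with access cost $A$ and $M$ swaps. The bound has no additive term and no dependence on the list length, and the factor $1/\epsilon$ is optimal. If a prediction is available, this factor is paid only for mispredicted swaps. A second algorithm needs no parameter, has optimal dynamic regret, and is $O(1)$-robust. Both follow from a converse to list factoring. Arbitrary algorithms for the individual pairs, even if their orders form cycles, can be simulated by one list with exactly the same expected access cost and a constant factor more swaps. The proof shows that reversing one edge of any tournament changes the output of randomized QuickSort by $O(1)$ adjacent swaps in expectation.

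## Introduction

In the **List Update** problem, $n$ elements are kept in a list and are requested one at a time. A request costs the current position of the requested element. That element may then be moved forward for free, and any other swap of adjacent elements costs 1. Move to Front is 2-competitive (Sleator and Tarjan 1985). Randomization gives 1.6 (Albers, von Stengel, and Werchner 1995) and cannot give less than 1.5 (Teia 1993).

To get closer to the optimum, Azar, Lewkowicz, and Suriyanarayana (2025) supply the algorithm with a predicted list at every step. Their algorithm is $(1+\epsilon)$-*smooth*: it pays at most $1+\epsilon$ times the cost of the prediction. It is also $O(1/\epsilon^2)$-*robust*, meaning that this competitive ratio holds however bad the prediction is. The robustness becomes $O(1/\epsilon^4)$ if the prediction may make a limited number of paid swaps.

This moves the difficulty to the choice of a predictor. They suggest frequency counts, sliding windows and exponential decay, and their experiments use the list sorted by the true, drifting, request probabilities. We show that one algorithm competes with all such lists at once, and with every offline solution, without seeing any of them. Its overhead depends only on how much the competing list moves, and we determine this overhead up to a constant factor.

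### The type of prediction

We allow a prediction to say, for each pair of elements, which should come first. The answers may contain cycles, as the answers of a learned pairwise comparator often do. A prediction is therefore a *tournament* on the set $E$ of elements, where $u\to v$ means that $u$ should precede $v$. Let
$$pos_T(e)=1+|\{u: u\to e \text{ in } T\}|,$$
and let $d(T,T')$ be the number of pairs that $T$ and $T'$ order differently. Lists are the acyclic tournaments. For lists, $pos$ is the usual position and $d$ is the least number of adjacent swaps leading from one list to the other.

### Measurement and prediction error

Let $L_0$ be the initial list and let $\sigma=r_1,\dots,r_m$ be the requests.

**Definition 0.1.** A *schedule* is a sequence of tournaments $B=(B_0,\dots,B_m)$ with $B_0=L_0$. Its access cost and its movement are
$$A(B)=\sum_{t=1}^m pos_{B_t}(r_t),\qquad M(B)=\sum_{t=1}^m d(B_{t-1},B_t).$$
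For a pair $p$, let $A_p(B)$ count the steps $t$ at which $r_t$ is the second element of $p$ in $B_t$. Let $M_p(B)$ count the steps at which $B$ reverses $p$.

Thus $A(B)=m+\sum_pA_p(B)$ and $M(B)=\sum_pM_p(B)$. Every List Update solution defines a schedule, namely the lists in which it makes its accesses. Each of $A(B)$ and $M(B)$ is at most the cost of the solution, because the free swaps at a request are fewer than its access cost.

The prediction is a schedule $P$. At step $t$, our algorithms see $P_t$, choose a list $L_t$, and then serve $r_t$. Both $\sigma$ and $P$ are fixed before the algorithm's random choices. Having no prediction is modeled by the *static* prediction $P_t=L_0$.

We charge our algorithms for all their swaps, so $ALG(\sigma)=A(L)+M(L)$. The upper bounds therefore hold with or without free swaps.

**Definition 0.2.** The *error* $err_p(B,P)$ is the number of steps at which exactly one of $B$ and $P$ reverses the pair $p$. We put $err(B,P)=\sum_p err_p(B,P)$.

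A missed swap counts once, however long the prediction stays wrong afterwards. For example, suppose the last element is requested $m$ times and $P$ never moves it. Following $P$ costs $nm$, yet its error relative to the schedule that moves this element to the front is only $n-1$. Note that $M_p(P)\le M_p(B)+err_p(B,P)$, and that the static prediction has $err_p(B,P)=M_p(B)$.

### Our Results

Each upper bound holds for all schedules $B$ simultaneously, and all constants are absolute.

- For every $\epsilon\in(0,1]$, an algorithm without prediction achieves
$$\mathbb E[ALG(\sigma)]\le(1+\epsilon)A(B)+\frac{162}{\epsilon}M(B).$$
In particular, it is $(1+O(\epsilon))$-smooth with respect to every predictor whose movement is at most $\epsilon^2$ times its access cost.
- With a prediction, the same algorithm pays at most $(1+\epsilon)A(B)+80M(P)+\frac{162}{\epsilon}err(B,P)$ (Theorem 0.11).
- An algorithm with no parameter is $O(1)$-robust and pays at most
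$$A(B)+O\Big(M(B)+\sum_p\sqrt{A_p(B)\,\big(1+\min\{M_p(B),err_p(B,P)\}\big)}\Big).$$
It benefits from the prediction on each pair where the prediction is good (Theorem 0.14).
- For every even $n$, the coefficient $1/\epsilon$ is necessary. Moreover, against schedules with access cost at most $\bar A$ and movement at most $\bar M$, where $n^2\le \bar M\le \bar A$, the optimal overhead without prediction is $\Theta(\sqrt{\bar A\bar M})$ (Theorem 0.16).

These bounds quantify the value of a prediction. Seeing a good schedule in advance reduces the overhead above its access cost from order $\sqrt{\bar A\bar M}$ to order $\bar M$.

On two elements, such bounds are easy to obtain with counters. The obstacle is that the counters of different pairs need not agree with any list. Our main technical result, Theorem 0.4, removes this obstacle for every choice of pair algorithms.

Our bounds charge a constant for each predicted swap, including free ones. For a rapidly moving prediction, they therefore do not imply the smoothness guarantee of Azar, Lewkowicz, and Suriyanarayana. Combining our algorithm with the predicted list by the method of Blum and Burch (2000) gives both guarantees, up to a factor $1+\epsilon$ and an additive $O(n^2/\epsilon)$.

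### Previous Work

The closest result is that of Blum, Chawla, and Kalai (2003). They efficiently achieve ratio $1+\epsilon$ against the best *fixed* list, with an additive term depending on $n$, and combine this with a constant competitive ratio. Kalai and Vempala (2005) and Ailon (2014) also give regret bounds against a fixed list. For independent requests from a fixed distribution, the transposition rule is within an additive constant per request of the best list in the long run (Coester 2026; Mizgerd 2026).

General methods for changing comparators include those of Herbster and Warmuth (1998), Blum and Burch (2000), and Daniely and Mansour (2019). Applied to the $n!$ lists, they charge a polynomial in $n$ for each change of the comparator, even if the change is a single swap. Gradient methods (Zinkevich 2003) can be run on vectors of expected positions, but they do not bound the swaps needed to realize those vectors by lists.

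The analysis of lists through pairs, known as list factoring, goes back to Bentley and McGeoch (1985). It is normally applied to projective algorithms, whose pairwise decisions are always consistent. This is a narrow class, and it cannot beat 1.6 in the partial cost model (Ambühl, Gärtner, and von Stengel 2013). In that model, no algorithm matches the two-element ratio 1.5 on long lists (Ambühl, Gärtner, and von Stengel 2001). Some loss in passing from pairs to lists is therefore unavoidable. We show that it can be confined to a constant factor on the swaps. A different relaxation, based on trajectories of ranks, is rounded offline by Lu, Ren, and Liu (2026).

QuickSort on tournaments was analyzed by Ailon, Charikar, and Newman (2008). That it preserves expected positions is a special case of a theorem of Ailon and Mohri (2010), and Ailon (2014) used it for online ranking. Keeping the random priorities fixed across updates is the idea behind treaps (Seidel and Aragon 1996) and the dynamic independent set algorithm of Censor-Hillel, Haramaty, and Karnin (2016). To our knowledge, the bound on its swaps under an edge reversal is new.

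Our pair algorithms use standard tools. The counter is one-dimensional gradient descent. Measuring a comparator's movement relative to predicted dynamics follows Hall and Willett (2013), and aggregating several step sizes follows Zhang, Lu, and Zhou (2018).

## The Algorithm

The algorithm maintains a tournament, in which every pair is handled separately, and keeps as its list the result of running QuickSort on that tournament.

### The Algorithm and the Invariant

For $S\subseteq E$ and $v\in E$, write
$$S^-(v)=\{u\in S:u\to v\},\qquad S^+(v)=\{u\in S:v\to u\}.$$

**Definition 0.3.** Fix a uniformly random priority order on $E$. The *pivot* of a nonempty set is its element of highest priority. For a tournament $T$, the list $Q_T(S)$ is empty if $S$ is empty. Otherwise it is the concatenation
$$Q_T(S)=Q_T(S^-(v))\;\,v\;\,Q_T(S^+(v)),$$
where $v$ is the pivot of $S$. We omit $T$ when it is clear.

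Our invariant is that each element has the same expected position in the list as in the tournament. The next theorem says that the invariant holds and is cheap to maintain.

**Theorem 0.4.** *Let $T$ and $T'$ be any tournaments on $E$, sorted with the same random priorities. Then*

1. *$\mathbb E[pos_{Q_T(E)}(e)]=pos_T(e)$ for every $e\in E$;*
2. *$\mathbb E[d(Q_T(E),Q_{T'}(E))]\le 80\,d(T,T')$.*

A *pair rule* for a pair $p$ is a deterministic online rule that outputs a number $q_{p,t}\in[0,1]$ before request $t$, with $q_{p,0}=0$. This number is the probability that $p$ is reversed relative to $L_0$.

---

**Algorithm 1** From pairs to a list

Draw the priorities and an independent uniform $\theta\in(0,1)$, once. At step $t$:

1. Obtain $q_{p,t}$ from the rule of each pair $p$.
2. Let $T_t$ be $L_0$ with the pairs satisfying $q_{p,t}>\theta$ reversed.
3. Rearrange the list into $L_t=Q_{T_t}(E)$.
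4. Access $r_t$ and report it to the pair rules.

---

The *access cost* $a_{p,t}$ of a pair rule is $q_{p,t}$ if $r_t$ is the first element of $p$ in $L_0$. It is $1-q_{p,t}$ if $r_t$ is the second, and $0$ if $r_t\notin p$. The total cost of the rule is defined as
$$c_p=\sum_t\big(a_{p,t}+80\,|q_{p,t}-q_{p,t-1}|\big).$$

**Corollary 0.5.** *For any pair rules, Algorithm 1 has expected access cost exactly $m+\sum_{p,t}a_{p,t}$, and $\mathbb E[ALG(\sigma)]\le m+\sum_pc_p$.*

*Proof.* We have $T_0=L_0$, and QuickSort returns an acyclic tournament unchanged. The tournaments $T_t$ do not depend on the priorities, so Theorem 0.4 applies for each value of $\theta$. Averaging over $\theta$ gives $\mathbb E[pos_{T_t}(r_t)]=1+\sum_pa_{p,t}$ and $\mathbb E[d(T_{t-1},T_t)]=\sum_p|q_{p,t}-q_{p,t-1}|$. □

We first prove Theorem 0.4 and then choose the pair rules.

### Proof that the Invariant Holds at Constant Cost

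We write $L|_Y$ for the list $L$ restricted to a set $Y$. Restricting two lists to the same set cannot increase their distance. We repeatedly use the fact that, conditioned on the pivot of $S$, the priority order on the rest of $S$ is uniform.

The first lemma is due to Ailon and Mohri (2010). We include a short proof.

**Lemma 0.6.** *For $e\in S$, the expected number of elements before $e$ in $Q(S)$ is $|S^-(e)|$.*

*Proof.* We use induction on $|S|$. Let $U=S^-(e)$ and $W=S^+(e)$, and condition on the pivot $v$. If $v=e$, the number is $|U|$. If $v\in U$, its expectation is
$$1+|S^-(v)|+|U^+(v)|=|U|+|W^-(v)|.$$
If $v\in W$, its expectation is $|U^-(v)|=|U|-|U^+(v)|$. The sums $\sum_{v\in U}|W^-(v)|$ and $\sum_{v\in W}|U^+(v)|$ both count the edges from $W$ to $U$, so the corrections cancel. □

The difficulty in the second part of the theorem is that, in a tournament with cycles, an element that serves as a pivot affects the relative order of the others. For $b\notin S$, define the *influence* of $b$ on $S$ by
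$$I(S,b)=\mathbb E\big[d\big(Q(S\cup\{b\})|_S,\;Q(S)\big)\big].$$
We first bound the influence by $O(|S|)$. We then use this weak bound to prove a bound of $O(|S^-(b)|)$.

Fix $b$. For a set $S$ not containing $b$, put $s=|S|$, $U=S^-(b)$ and $W=S^+(b)$. Let $G(S)$ be the number of edges from $W$ to $U$, and let
$$H(S)=\binom{|U|}{2}+G(S),\qquad X(S)=\mathbb E\big[d\big(Q(S),\;Q(U)\,Q(W)\big)\big].$$
Thus $X(S)$ measures the effect of splitting $S$ at $b$ before sorting it.

Let $v$ be the pivot of $S$, and let $S'$ be the side of $v$ to which $b$ would be sent. That is, $S'=S^+(v)$ if $v\in U$, and $S'=S^-(v)$ if $v\in W$. The *search path* of $b$ is the Markov chain $S_0=S$, $S_{j+1}=(S_j)'$, which stays at the empty set once it gets there. Write $s_j=|S_j|$. In sums along the path, the terms belonging to empty sets are zero.

**Lemma 0.7.** *The following hold.*

- *(a) $\mathbb E|S'|\le \frac34 s$.*
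- *(b) $\mathbb E\sum_j H(S_j)/s_j\le |U|$.*
- *(c) $I(S,b)\le\mathbb E\sum_j X(S_j)/s_j$.*

*Proof.* We may assume that $S$ is nonempty.

(a) Summing $|S'|$ over the $s$ possible pivots counts each edge inside $U$ or inside $W$ once, and each edge from $U$ to $W$ twice. The sum is at most $\binom s2+|U||W|\le\frac34s^2$.

(b) A pivot $v\in U$ removes $1+|U^-(v)|$ elements of $U$ from the path. A pivot $v\in W$ removes $|U^+(v)|$ of them. Hence the expected number removed in one step is $(|U|+H(S))/s\ge H(S)/s$. The same calculation applies at every set on the path, and only $|U|$ such elements can be removed in total.

(c) Consider the pivot of $S\cup\{b\}$. If it is $b$, the expected distance in the definition of $I(S,b)$ is $X(S)$. Otherwise it is also the pivot of $S$, and the two lists can differ only inside $S'$. Therefore
$$I(S,b)=\frac{X(S)+s\,\mathbb E[I(S',b)]}{s+1}\le \frac{X(S)}s+\mathbb E[I(S',b)].$$
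Iterating proves the claim. □

**Lemma 0.8.** *For all $Z\subseteq Y\subseteq E$,*
$$\mathbb E\big[d\big(Q(Y)|_{Y\setminus Z},\;Q(Y\setminus Z)\big)\big]\le 2|Z||Y|.$$

*Proof.* We have $X(S_j)\le s_j^2/2$. Parts (c) and (a) of Lemma 0.7 give $I(S,b)\le\frac12\sum_j(3/4)^js=2s$ for every $S$ and $b$. Now delete the elements of $Z$ one at a time, restrict all the intermediate lists to $Y\setminus Z$, and apply the triangle inequality. □

**Lemma 0.9.** *We have $X(S)\le H(S)+5\,\mathbb E\sum_{j\ge0}G(S_j)$.*

*Proof.* We count the pairs on which $Q(S)$ and $Q(U)Q(W)$ disagree. At most $\binom{|U|}2$ of them lie inside $U$.

By Lemma 0.6, the expected number of pairs $(x,u)\in S\times U$ with $x$ before $u$ in $Q(S)$ is
$$\sum_{u\in U}|S^-(u)|=\binom{|U|}2+G(S).$$
Exactly $\binom{|U|}2$ of these pairs have $x\in U$. So the expected number of disagreements between $U$ and $W$ is $G(S)$.

The expected number of disagreements inside $W$ is
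$$\rho(S):=\mathbb E\big[d\big(Q(S)|_W,\;Q(W)\big)\big].$$
It remains to prove $\rho(S)\le\mathbb E[\rho(S')]+5G(S)$, since iterating this inequality gives the lemma. Condition on the pivot $v$ of $S$.

*Case $v\in W$.* Then $v$ is also the pivot of $W$, so both lists split $W$ at $v$ in the same way. The side $S'=S^-(v)$ contributes $\rho(S')$. On the other side, $W^+(v)$ is obtained from $S^+(v)$ by deleting $U^+(v)$. By Lemma 0.8, this side contributes at most $2s|U^+(v)|$.

*Case $v\in U$.* Then $S'=S^+(v)$. Let $W'=W\cap S'=W\setminus W^-(v)$. At most $s|W^-(v)|$ pairs of $W$ have an element outside $W'$. The number of disagreements inside $W'$ is at most
$$d\big(Q(S')|_{W'},\,Q(W')\big)+d\big(Q(W'),\,Q(W)|_{W'}\big).$$
The first term has conditional expectation $\rho(S')$. Since $v\notin W$, the priority order on $W$ is still uniform, and Lemma 0.8 bounds the expectation of the second term by $2s|W^-(v)|$.

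Each pivot has probability $1/s$, so
$$\rho(S)\le\mathbb E[\rho(S')]+2\sum_{v\in W}|U^+(v)|+3\sum_{v\in U}|W^-(v)|=\mathbb E[\rho(S')]+5G(S).\qquad\square$$

Substituting Lemma 0.9 into Lemma 0.7(c) charges each set on the path once for every earlier set. The next lemma shows that these charges decay geometrically.

**Lemma 0.10.** *We have $I(S,b)\le 39\,|S^-(b)|$.*

*Proof.* Write $G_j=G(S_j)$, and for $k\ge0$ let
$$\lambda_k=\mathbb E\sum_j \frac{G_{j+k}}{s_j}.$$
Apply Lemma 0.9 to each $S_j$ in Lemma 0.7(c). The Markov property and Lemma 0.7(b) give
$$I(S,b)\le |U|+5\sum_{k\ge0}\lambda_k,\qquad \lambda_0\le|U|.$$
By the Cauchy–Schwarz inequality, taken over the terms with $S_{j+k}\neq\emptyset$,
$$\lambda_k^2\le\Big(\mathbb E\sum_j\frac{G_{j+k}}{s_{j+k}}\Big)\Big(\mathbb E\sum_j\frac{G_{j+k}\,s_{j+k}}{s_j^2}\Big).$$
The first factor is at most $\lambda_0$. For the second, the sets are nested, so $G_{j+k}\le G_j$. Also $\mathbb E[s_{j+k}\mid S_j]\le(3/4)^ks_j$ by Lemma 0.7(a). The second factor is therefore at most $(3/4)^k\lambda_0$.

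Hence $\lambda_k\le(\sqrt3/2)^k|U|$. Since $\sum_{k\ge0}(\sqrt3/2)^k=4+2\sqrt3<7.5$, the lemma follows. □

*Proof of Theorem 0.4.* The first part is Lemma 0.6. For the second, the triangle inequality lets us assume that the tournaments differ in a single pair, with $a\to b$ in $T$ and $b\to a$ in $T'$. For $S\supseteq\{a,b\}$ let
$$\Delta(S)=\mathbb E[d(Q_T(S),Q_{T'}(S))].$$
We prove $\Delta(S)\le80$ by induction on $s=|S|$.

Say that $v\in S\setminus\{a,b\}$ *separates* if $a\to v\to b$ or $b\to v\to a$. Let $D$ be the number of separating elements, and condition on the pivot of $S$.

If the pivot separates, then $a$ and $b$ are never compared, and the two lists are equal. If the pivot is any other element of $S\setminus\{a,b\}$, then $a$ and $b$ go to the same side. The lists differ only on that side, and the expected distance is at most 80 by induction.

Suppose the pivot is $a$. Let $F$ consist of the elements $v\in S\setminus\{a,b\}$ with $v\to a$, and let $R$ consist of those with $a\to v$. The two lists are
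$$Q(F)\;a\;Q(R\cup\{b\})\qquad\text{and}\qquad Q(F\cup\{b\})\;a\;Q(R).$$
The tournaments agree on each of these four sets. By Lemmas 0.6 and 0.10,
$$\mathbb E\big[d\big(Q(R\cup\{b\}),\;b\,Q(R)\big)\big]=|R^-(b)|+I(R,b)\le40|R^-(b)|.$$
Reversing all edges of a tournament reverses the output of QuickSort. Hence also
$$\mathbb E\big[d\big(Q(F\cup\{b\}),\;Q(F)\,b\big)\big]\le40|F^+(b)|.$$
The lists $Q(F)\,a\,b\,Q(R)$ and $Q(F)\,b\,a\,Q(R)$ are at distance 1, and $|R^-(b)|+|F^+(b)|=D$. So the expected distance in this case is at most $1+40D$. The case of pivot $b$ is symmetric.

Summing over the pivots,
$$s\,\Delta(S)\le 2(1+40D)+80(s-2-D)\le80s.$$
This also covers the base case $s=2$. □

### Smoothness Analysis

We now give each pair a bounded counter that records the evidence against the prediction. Let $\pi_t=1$ if $P_t$ reverses the pair $p$ relative to $L_0$, and $\pi_t=0$ otherwise.

---

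**Algorithm 2** The counter rule for a pair $p$, with range $K$

Set $z=0$. At step $t$:

1. Output $q_{p,t}=|\pi_t-z/K|$.
2. **If** $r_t$ is the second element of $p$ in $P_t$ **then** set $z=\min\{z+1,K\}$.
3. **If** $r_t$ is the first element of $p$ in $P_t$ **then** set $z=\max\{z-1,0\}$.

---

With this rule, Algorithm 1 uses $O(n^2)$ operations per request.

**Theorem 0.11.** *Let $\epsilon\in(0,1]$, and run Algorithm 1 with counter rules of range $K=\lceil161/\epsilon\rceil$. For every $\sigma$, every prediction $P$ and every schedule $B$,*
$$\mathbb E[ALG(\sigma)]\le(1+\epsilon)A(B)+80M(P)+\frac{162}{\epsilon}\,err(B,P).$$
*In particular, without prediction, $\mathbb E[ALG(\sigma)]\le(1+\epsilon)A(B)+\frac{162}\epsilon M(B)$.*

**Lemma 0.12.** *The counter rule satisfies*
$$c_p\le\Big(1+\frac{161}K\Big)A_p(B)+80M_p(P)+\Big(\frac{K+1}2+80\Big)err_p(B,P).$$
*If the rule is started at a later step, the same bound holds for the interval on which it runs, with the error increased by one and the move to its first output not charged.*

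*Proof.* Let $y=z$ when $B$ and $P$ agree on $p$, and $y=K-z$ otherwise. Then $y/K$ is the probability that the rule disagrees with $B$ on $p$. Initially $y=0$. We use the potential $\Phi=y(y+1)/(2K)$. Only three kinds of events incur an access cost or change $y$.

- The first element of $p$ in $B_t$ is requested. The rule pays $y/K$ for the access, and $y$ becomes $\max\{y-1,0\}$. The potential drops by $y/K$.
- The second element of $p$ in $B_t$ is requested. The rule pays $1-y/K$, and $y$ becomes $\min\{y+1,K\}$. The potential rises by at most $(y+1)/K$.
- Exactly one of $B$ and $P$ reverses $p$. Then $y$ becomes $K-y$, and the potential rises by at most $(K+1)/2$.

Summing over the events,
$$\sum_ta_{p,t}\le\Big(1+\frac1K\Big)A_p(B)+\frac{K+1}2\,err_p(B,P).$$

Requests increase $y$ at most $A_p(B)$ times. Since $y\ge0$, they decrease it at most $A_p(B)+K\,err_p(B,P)$ times. Each of these changes moves the output by $1/K$, and each reversal by $P$ moves it by at most 1. Thus
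$$\sum_t|q_{p,t}-q_{p,t-1}|\le \frac{2A_p(B)}K+err_p(B,P)+M_p(P).$$
Adding 80 times this inequality to the previous one proves the bound.

At a later start, the initial value of $y$ is $0$ or $K$. This has the effect of at most one more event of the third kind. □

*Proof of Theorem 0.11.* Sum Lemma 0.12 over the pairs and apply Corollary 0.5. The choice of $K$ gives $161/K\le\epsilon$ and $(K+1)/2+80\le 80.5/\epsilon+81\le162/\epsilon$. □

As an application, suppose the requests are independent and $r_t$ is drawn from an unknown distribution $\mu_t$ of full support. Let $A^*$ be the expected access cost of an oracle that knows $\mu_t$ and sorts the list by it, for free, at every step. Measure the drift by
$$V=\sum_{\{e,f\}}\sum_{t=2}^m\Big|\ln\frac{\mu_t(e)}{\mu_t(f)}-\ln\frac{\mu_{t-1}(e)}{\mu_{t-1}(f)}\Big|.$$

**Corollary 0.13.** *Without prediction, the algorithm of Theorem 0.11 has expected cost at most $(1+\epsilon)^2A^*+O(n^2/\epsilon+V/\epsilon^2)$.*

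*Proof.* Let $B$ reverse a pair at step $t$ exactly when its second element is more than $1+\epsilon$ times as likely as its first under $\mu_t$. This schedule may contain cycles, which Theorem 0.11 allows. Since
$$A^*=m+\sum_t\sum_{\{e,f\}}\min\{\mu_t(e),\mu_t(f)\},$$
we have $\mathbb E[A(B)]\le(1+\epsilon)A^*$. Between two reversals of a pair, the logarithm of its probability ratio changes by at least $2\ln(1+\epsilon)\ge\epsilon$. Hence $M(B)\le\binom n2+V/\epsilon$, and Theorem 0.11 gives the claim. □

### Smoothness and Robustness without a Parameter

The best range $K$ may differ between pairs, and so may the usefulness of the prediction. Corollary 0.5 requires no coordination between pairs, so each pair can learn both for itself.

---

**Algorithm 3** The adaptive rule for a pair $p$

Output $0$ up to and including the first request to the element of $p$ that is second in $L_0$. Then run epochs $h=0,1,2,\dots$ as follows.

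1. Set $\beta=2^{-h}/162$ and $\Gamma_h=0$.
2. For each $i\in\{0,\dots,h\}$, start two counter rules of range $2^{h-i}$. One uses $P$ and the other uses the static prediction. Give each the weight $2^{-i-2}$.
3. **While** $\Gamma_h<4^h$, serve the next step:
   - 3.1. Output the weighted average of the counters' outputs.
   - 3.2. For each counter, let $\ell\in[0,81]$ be its access cost plus 80 times its movement in this step. No movement is charged in the first step of the epoch.
   - 3.3. Add to $\Gamma_h$ the weighted average $g$ of the values $\ell$.
   - 3.4. Multiply the weight of each counter by its own factor $1-\beta\ell$.

---

With this rule, Algorithm 1 uses $O(n^2\log(m+1))$ arithmetic operations per request.

**Theorem 0.14.** *Run Algorithm 1 with the adaptive rules. For every $\sigma$, $P$ and $B$, writing $\eta_p=\min\{M_p(B),err_p(B,P)\}$, we have*
$$\mathbb E[ALG(\sigma)]\le A(B)+O\Big(M(B)+\sum_p\sqrt{A_p(B)(\eta_p+1)}\Big).$$
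*Consequently,*
$$\mathbb E[ALG(\sigma)]\le A(B)+O\Big(M(B)+\sqrt{A(B)\big(n^2+\min\{M(B),err(B,P)\}\big)}\Big),$$
*and $\mathbb E[ALG(\sigma)]=O(OPT(\sigma))$ for every prediction, where $OPT(\sigma)$ is the optimal offline cost with free swaps.*

Fix $p$ and $B$. Of the two predictions used in line 2, call one whose error on $p$ equals $\eta_p$ the *reference*. Let $A_h$ and $M_h$ be the parts of $A_p(B)$ and $M_p(B)$ that fall in epoch $h$. Let $\eta_h$ be the error of the reference in that epoch.

**Lemma 0.15.** *Both the final value of $\Gamma_h$ and the cost of the adaptive rule in epoch $h$ are at most*
$$A_h+O\big(2^h\sqrt{\eta_h+1}+\eta_h+M_h\big).$$

*Proof.* The stopping condition gives $\Gamma_h\le4^h+81$.

In one step, a normalized weight $w$ becomes $w(1-\beta\ell)/(1-\beta g)\ge w(1-\beta\ell)$. The normalized weights therefore move by at most $\beta g$ in total variation. The next movement of the output is at most this amount plus the weighted average of the counters' movements. Moving to the first output of the epoch costs at most 80. So the cost in the epoch is at most
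$$80+(1+80\beta)\Gamma_h=\Gamma_h+O(2^h).$$
It suffices to bound $\Gamma_h$. We may assume $A_h<\Gamma_h$, and then $A_h=O(4^h)$.

Let $C_i$ be the total cost in the epoch of the counter of range $K=2^{h-i}$ that uses the reference. The total weight starts below 1 and ends at most $e^{-\beta\Gamma_h}$. Since $\ln(1-x)\ge-x-x^2$ for $0\le x\le\frac12$, this counter ends with weight at least $2^{-i-2}e^{-\beta(1+81\beta)C_i}$. Hence
$$\Gamma_h\le(1+81\beta)C_i+\frac{(i+2)\ln2}{\beta}.$$
If $C_i\le\Gamma_h$ then $81\beta C_i=O(2^h)$. So in all cases $\Gamma_h\le C_i+O(2^{h+i})$.

The reference reverses $p$ at most $M_h+\eta_h$ times in the epoch, and $A_h/K=O(2^{h+i})$. Lemma 0.12 now gives
$$\Gamma_h\le A_h+O\big(2^{h+i}+2^{h-i}(\eta_h+1)+M_h\big).$$
Choose $i=\min\{h,\lceil\log_2\sqrt{\eta_h+1}\rceil\}$. Then $2^i\le2\sqrt{\eta_h+1}$, and $2^{h-i}(\eta_h+1)\le2^h\sqrt{\eta_h+1}+\eta_h+1$. The lemma follows. □

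*Proof of Theorem 0.14.* Fix a pair $p$, and abbreviate $A_p=A_p(B)$ and $M_p=M_p(B)$. We claim that
$$c_p\le A_p+O\big(M_p+\sqrt{A_p(\eta_p+1)}\big).$$
If the element of $p$ that is second in $L_0$ is never requested, then $c_p=0$. Otherwise $A_p+M_p\ge1$, so additive constants are absorbed by the claimed bound. The cost before epoch 0 is 1, and we may assume that some epoch serves a step.

Let $J$ be the last such epoch. Sum Lemma 0.15 over the epochs and use $\sum_h\eta_h\le\eta_p\le M_p$. Both $c_p$ and $\sum_h\Gamma_h$ are at most
$$1+A_p+O\big(2^J\sqrt{\eta_p+1}+M_p\big).$$
If $J\ge1$, then epoch $J-1$ was completed, so this expression is at least $4^{J-1}$. Solving the resulting quadratic inequality gives $2^J=O(\sqrt{A_p+M_p+1})$, which also holds for $J=0$. Substituting this and using $\eta_p\le M_p$ proves the claim.

Corollary 0.5 now gives the first bound of the theorem, and the Cauchy–Schwarz inequality gives the second.

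For robustness, let $B$ be the schedule of an optimal solution, so that $A(B),M(B)\le OPT(\sigma)$. Since $A_p$ is an integer,
$$\sqrt{A_p(\eta_p+1)}\le A_p+\sqrt{A_pM_p}\le 2A_p+M_p.$$
The first bound is therefore $O(OPT(\sigma))$. □

## Lower Bounds

The following bounds hold for every randomized online algorithm without prediction, even one that may use free swaps. The competing schedules consist of actual lists. Since the static prediction has error $M(B)$, the bounds also apply to the dependence on the prediction error.

**Theorem 0.16.** *Let $n$ be even.*

1. *Let $k,N$ be positive integers, and put $\bar A=Nkn^2$ and $\bar M=Nn^2$. For every algorithm there are a sequence $\sigma$ and a schedule of lists $B$ with $A(B)\le\bar A$, $M(B)\le\bar M/2$ and*
$$\mathbb E[ALG(\sigma)]\ge A(B)+\tfrac3{32}\sqrt{\bar A\bar M}.$$
2. *Let $0<\epsilon\le1/16$ and $c\ge0$. Suppose that $\mathbb E[ALG(\sigma)]\le(1+\epsilon)A(B)+c\,M(B)+c_0$ for all $\sigma$ and all schedules of lists $B$, where $c_0$ may depend on $n$ and $\epsilon$. Then $c\ge1/(512\epsilon)$.*

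*Proof.* Issue $N$ blocks of $kn$ independent, uniformly random requests. A paid swap advances an element by at most one position. So each request costs the algorithm at least the position that the element had just before the request was revealed. Its expected cost is at least $kn(n+1)/2$ per block.

Split the elements into $n/2$ fixed pairs. Throughout a block, $B$ keeps the element of the $i$-th pair that is requested more often in that block at position $i$, and the other element at position $i+n/2$. Ties are broken arbitrarily. Then $A(B)\le\bar A$ and $M(B)\le N\binom n2\le\bar M/2$.

Let $Z_i$ be the difference between the request counts of the two elements of the $i$-th pair in a block. The expected access cost of $B$ in the block is
$$\sum_{i=1}^{n/2}\Big(2k\big(i+\tfrac n4\big)-\tfrac n4\,\mathbb E|Z_i|\Big)=\frac{kn(n+1)}2-\frac{n^2}8\,\mathbb E|Z_1|.$$
The variable $Z_1$ is a sum of $kn$ independent symmetric variables with values in $\{0,\pm1\}$ and variance $2/n$. Thus $\mathbb E Z_1^2=2k$ and $\mathbb EZ_1^4\le2k+12k^2\le14k^2$. By Hölder's inequality,
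$$\mathbb E|Z_1|\ge\frac{(\mathbb EZ_1^2)^{3/2}}{(\mathbb EZ_1^4)^{1/2}}\ge\frac34\sqrt k.$$
Hence the expectation of $ALG(\sigma)-A(B)$ is at least $\frac3{32}Nn^2\sqrt k=\frac3{32}\sqrt{\bar A\bar M}$. Some sequence attains at least this average, which proves the first part.

For the second part, apply the assumed guarantee to these sequences, divide by $Nn^2$, and let $N\to\infty$. This gives
$$\tfrac3{32}\sqrt k\le\epsilon k+\tfrac c2.$$
Take $\sqrt k=\lfloor1/(16\epsilon)\rfloor\ge1/(32\epsilon)$. Then $\epsilon k\le\sqrt k/16$, and so $c\ge\sqrt k/16\ge1/(512\epsilon)$. □

Any budgets with $n^2\le\bar M\le\bar A$ can be rounded down to the form in the first part at the loss of a constant factor. In this range Theorem 0.14 gives overhead $O(\sqrt{\bar A\bar M})$ without knowing either budget, so the two bounds match.

## Discussion and Open Problems

We determined, up to constant factors, the overhead that an online list must pay to track a changing list that it cannot see. The price of a swap does not depend on the length of the list, and with a prediction the factor $1/\epsilon$ is paid only for the swaps that the prediction gets wrong. The reduction behind these results preserves the expected position of every element, so it applies to any service cost that is linear in the positions. Several questions remain.

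- What is the smallest constant that can replace 80 in Theorem 0.4, for QuickSort or for another rounding that preserves expected positions? We have not tried to optimize it.
- When the prediction is a list, can the term $80M(P)$ in Theorem 0.11 be replaced by $1+\epsilon$ times its number of paid swaps?
- Our algorithms store information for every pair. Can the same guarantees be achieved with nearly linear memory, and with computation proportional to the access cost?
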